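# Dominated actions can break the cycles of adversarial regularized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time regularized learning is Poincaré recurrent in zero-sum games with an interior equilibrium. Without one, play approaches the smallest face that contains all equilibria, and it has been expected to keep cycling there. We show that this can fail. Take any $n\times n$ zero-sum game, $n\ge2$, whose equilibrium is unique and fully mixed, such as Matching Pennies. We duplicate its columns, add strictly dominated rows, and build a continuous, strongly convex, game-dependent regularizer for the row player. Against a Euclidean learner, play then converges to a mixed equilibrium from a set of initial conditions of positive measure, with duality gap $O(t^{-26/25})$. The convergent initial conditions of this example are nevertheless nowhere dense, by Gromov's non-squeezing theorem. Some degeneracy is necessary: for regularizers of this class, convergence has probability zero in every two-player zero-sum game with a unique, non-pure equilibrium.

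## 1. Introduction

Regularization turns the rule "play what has worked best so far" into a no-regret algorithm, known as *Follow the Regularized Leader* (FoReL). When two such learners meet in a zero-sum game, their time averages approach equilibrium. Their actual strategies are a different matter.

Extending work on the replicator dynamics [13], Mertikopoulos, Papadimitriou and Piliouras [12] proved that continuous-time FoReL is Poincaré recurrent if the game has an interior equilibrium. For the remaining games, they showed that play approaches the *essential face*, the smallest face of the strategy space containing all equilibria. Both results hold for all continuous, strongly convex regularizers that are smooth on each face. The authors combined them into a heuristic: play tends to the essential face and then cycles in it forever.

Later work supports this picture. Recurrence extends to harmonic games [10]. In generic games, only strict equilibria can be asymptotically stable [6]. In discrete time, multiplicative weights moves away from interior equilibria [1]. In zero-sum games FoReL is Hamiltonian [2], and this yields an uncertainty principle for sufficiently concentrated random initializations [5].

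None of these results settles the heuristic. Instability does not prevent an equilibrium from attracting a set of positive measure. Moreover, a trajectory that only *approaches* a face need not inherit the recurrence of that face. Leaving aside games whose payoffs are constant on the essential face, where there is nothing to cycle around, the question is:

> *Does recurrence on the essential face make convergence a probability-zero event?*
> *Or can actions that are dying out stop the cycles of those that survive?*

### Our results

They can, for a suitable regularizer. Start from any $n\times n$ zero-sum game, $n\ge 2$, with a unique and interior equilibrium. We pad it with copies of its columns and with strictly dominated rows. For Matching Pennies this gives an $8\times12$ game. The column player uses the Euclidean regularizer. The row player uses a regularizer that is designed for the game and meets every assumption of [12]. Play then converges to a mixed equilibrium from a set of initial conditions of positive measure (Theorem 4.1). On this set, the duality gap of the current strategies is $O(t^{-26/25})$, which beats the $O(1/t)$ guarantee for time averages.

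Thus the boundary theorem of [12] cannot be strengthened to almost-sure cycling, or even to almost-sure non-convergence. Two further results, for the same class of regularizers, limit how far the example can be pushed:

- If a two-player zero-sum game has a unique equilibrium and it is not pure, almost no trajectory converges (Theorem 4.6).
- If payoffs are not constant on the essential face, then on no open set of initial conditions does the row player converge *uniformly* to an equilibrium strategy of maximal support (Theorem 4.7). In our example, the convergent initial conditions are nowhere dense (Corollary 4.8).

The main obstacle is that FoReL preserves volume in the space of scores. Our idea is to store the unwanted volume in the scores of the dominated rows. Their mean falls linearly and serves as a clock. Their differences serve as a memory, with the duplicated columns supplying the conjugate momenta. The regularizer repeatedly reads the leading binary digit of the oscillation, writes it into the memory, and subtracts it from the oscillation. The difficulty is to do this with one convex function whose conjugate is bounded, since boundedness makes the total weight ever placed on dominated rows finite.

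Several ingredients are borrowed. The mechanism is a Maxwell demon with an unbounded memory, in the sense of Bennett [3]. Rearranging phase space by Hamiltonian maps at the cost of a little measure goes back to Katok [8], and is related to symplectic folding [9]. We also use the Ermakov–Lewis transformation [11], the standard regularized maximum of convex functions, and a slowly widening trap like those in long-range scattering [16]. Feng, Piliouras and Wang [5] earlier applied linear non-squeezing to FoReL.

## 2. Preliminaries on zero-sum games

### 2.1. Games and equilibria

A two-player zero-sum game is given by a matrix $A$. Player 1 chooses a distribution $x_1$ over rows and player 2 a distribution $x_2$ over columns. Player 1 receives $u(x_1,x_2)=x_1^\top Ax_2$ from player 2. The *duality gap*
$$\operatorname{Gap}(x)=\max_{x_1'}u(x_1',x_2)-\min_{x_2'}u(x_1,x_2')$$
vanishes exactly at Nash equilibria. An equilibrium is *interior* if it uses every action.

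All norms are Euclidean. We write $H_k$ for the vectors in $\mathbb R^k$ with zero sum, and $\Pi$ for the orthogonal projection onto this hyperplane.

### 2.2. Essential actions

An action is *essential* if some equilibrium uses it. There is an equilibrium $x^*$ that uses all essential actions and against which every non-essential action is strictly suboptimal ([4]; see also [12, Lemma C.3]). We call it *strictly complementary*. An equilibrium has *maximal support* if it uses all essential actions.

## 3. Learning with regularizers

Throughout, a *regularizer* is a function on a player's simplex that is

1. continuous and strongly convex, and
2. $C^\infty$ on the relative interior of every face.

These are the assumptions of [12, Theorem 4.3]. Put $h_i^*(y_i)=\max_{x_i}\{\langle y_i,x_i\rangle-h_i(x_i)\}$. The maximizer is $Q_i(y_i)=\nabla h_i^*(y_i)$, a Lipschitz function of the *score* vector $y_i$. The dynamics are
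$$\dot y_1=Ax_2,\qquad \dot y_2=-A^\top x_1,\qquad x_i=Q_i(y_i).\tag{FoReL}$$
Average regret is $O(1/t)$ [12, Theorem 3.1]. In particular, if $x(t)$ converges, its limit is an equilibrium.

For an equilibrium $\hat x$, consider the coupling
$$E_{\hat x}(y)=\sum_i\big[h_i^*(y_i)+h_i(\hat x_i)-\langle y_i,\hat x_i\rangle\big].$$
Strong convexity and the chain rule give, for some $c>0$,
$$E_{\hat x}(y)\ge c\,|Q(y)-\hat x|^2,\qquad \frac{d}{dt}E_{\hat x}=u(x_1,\hat x_2)-u(\hat x_1,x_2).\tag{3.1}$$
The following consequence is implicit in [12].

**Lemma 3.1.** *Let $y(0)$ range over a bounded set. Then the score differences between a player's essential actions are bounded, uniformly in $y(0)$ and $t\ge0$. So is $\int_0^t x_{i\alpha}$ for each non-essential action $\alpha$.*

*Proof.* Take $x^*$ strictly complementary. By (3.1), $\dot E_{x^*}$ is a combination of the non-essential weights with strictly negative coefficients. Since $E_{x^*}\ge0$, the integrals are bounded. Also $h_i^*(y_i)\ge\max_\beta y_{i\beta}-\max h_i$, so
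$$\sum_{i,\alpha}x^*_{i\alpha}\big(\max\nolimits_\beta y_{i\beta}(t)-y_{i\alpha}(t)\big)\le E_{x^*}(y(0))+\text{const}.$$
Every term on the left is nonnegative, which gives the first claim. ∎

## 4. Convergence in adversarial regularized learning

### 4.1. Zero-sum games with dominated actions

Let $\Gamma$ be a zero-sum game with an $n\times n$ matrix $A$, $n\ge2$, and a unique equilibrium $(a,b)$, which is interior. Subtracting a constant, we may assume that its value is $0$. Then $Ab=0$ and $A^\top a=0$.

Set $m=2n+2$ and fix $\kappa>\max|A_{\alpha\beta}|$. The *padded game* $\Gamma^+$ has rows $\{1,\dots,n\}\cup\{d_1,\dots,d_m\}$, columns $\{1,\dots,n\}\times\{1,\dots,m\}$, and payoffs
$$u(\alpha,(\beta,j))=A_{\alpha\beta},\qquad u(d_i,(\beta,j))=-\kappa-\mathbf 1\{i=j\}.$$
Each $d_i$ is strictly dominated by every original row. Deleting these rows leaves $\Gamma$ with each column repeated $m$ times. That game has an interior equilibrium, so FoReL is recurrent in it.

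The equilibria of $\Gamma^+$ are the profiles in which $x_1=(a,0)$ and the $\beta$-marginal of $x_2$ is $b$. None of them is pure.

**Theorem 4.1.** *Let $\Gamma$ be as above, and let player 2 use $h_2(x_2)=\frac12|x_2|^2$ in $\Gamma^+$. There are a regularizer $h_1$, depending on $\Gamma$, and a set $K$ of initial scores of positive Lebesgue measure with the following property. For every $y(0)\in K$, the trajectory $x(t)$ converges to an equilibrium of maximal support, and*
$$\operatorname{Gap}(x(t))=O(t^{-26/25}).$$

The probability of convergence can be brought arbitrarily close to one.

**Corollary 4.2.** *In the setting of Theorem 4.1, fix $\varepsilon>0$ and an absolutely continuous law for $y(0)$. After multiplying $h_1,h_2$ by a suitable constant and adding suitable linear terms, play converges with probability at least $1-\varepsilon$.*

*Proof.* Let $y^\circ$ be a density point of $K$, and use the regularizers $\lambda(h_i-\langle y_i^\circ,\cdot\rangle)$. Then $y^\circ+y(t)/\lambda$ follows the original dynamics, slowed down by the factor $\lambda$. The probability that $y^\circ+y(0)/\lambda\in K$ tends to $1$ as $\lambda\to\infty$. ∎

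The proof of Theorem 4.1 has three steps:

1. We rewrite (FoReL) as Newton's equation in $\mathbb R^{3n}$, with $h_1^*$ as a time-dependent potential.
2. We perturb a harmonic oscillator so that, on a set of positive measure, some coordinates shrink while the others grow more slowly.
3. We rescale this system until its potential fits inside the conjugate of a regularizer.

**Step 1: Newton's equation.** Split player 1's strategy and scores into original and dominated parts, $x_1=(x^o,x^d)$ and $y_1=(y^o,y^d)$. Define
$$v=x^o-\Big(\sum\nolimits_\alpha x^o_\alpha\Big)a\in H_n,\qquad z=\Pi y^o,\qquad w_i=y^d_i-\langle y^o,a\rangle .$$
Then $(v,x^d)$ are affine coordinates on the simplex, and
$$\langle y_1,x_1\rangle=\langle y^o,a\rangle+\langle z,v\rangle+\langle w,x^d\rangle.$$
Hence $h_1^*(y_1)=\langle y^o,a\rangle+F(z,w)$, where $F$ is the conjugate of $h_1$ in these coordinates, and
$$\nabla F(z,w)=(v,x^d).\tag{4.1}$$

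The map $B=\Pi A:H_n\to H_n$ is invertible. Indeed, if $B\zeta=0$, then $A\zeta$ is a constant vector, which vanishes because $a^\top A=0$. So $b+\epsilon\zeta$ is optimal for small $\epsilon$, and uniqueness gives $\zeta=0$.

With $\bar\kappa=\kappa+1/m$, we can therefore define linear coordinates $q=(q^o,q^d)\in H_n\times H_m\cong\mathbb R^{3n}$ and $\tau\in\mathbb R$ by
$$z=\sqrt m\,Bq^o,\qquad w_i=-\bar\kappa\tau+\sqrt n\,q^d_i .$$
We also write $F(q,\tau)$ for $F$ in these coordinates. For player 2, decompose
$$\frac1{nm}+(\Pi y_2)_{\beta j}=\frac{b_\beta}m+\frac{p^o_\beta}{\sqrt m}-\frac{p^d_j}{\sqrt n}+R_{\beta j},\tag{4.2}$$
where $p=(p^o,p^d)\in H_n\times H_m$ and $R$ has zero row and column sums. Up to one irrelevant additive constant per player, $(q,p,\tau,R)$ are affine coordinates on the space of scores.

**Lemma 4.3.** *There is $r_1>0$ such that, while $|p|,|R|<r_1$, the strategy $x_2$ is interior and equals (4.2), and*
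$$\dot q=p,\qquad \dot p=-\nabla_qF(q,\tau),\qquad\dot\tau=1,\qquad\dot R=0 .$$

*Proof.* For small $p$ and $R$, the vector (4.2) is positive, so it is the projection of $y_2$ onto the simplex. Its marginals are $b+\sqrt m\,p^o$ and $1/m-\sqrt n\,p^d$. Since $a^\top A=0$, we get $\dot z=\sqrt m\,Bp^o$ and $\dot w_i=-\bar\kappa+\sqrt n\,p^d_i$. This gives $\dot q=p$ and $\dot\tau=1$.

Next, $A^\top x^o=A^\top v$, so $(\Pi\dot y_2)_{\beta j}=-(B^\top v)_\beta+(\Pi x^d)_j$. Hence $\dot R=0$, $\dot p^o=-\sqrt m\,B^\top v$ and $\dot p^d=-\sqrt n\,\Pi x^d$. By (4.1), the last two equations say that $\dot p=-\nabla_qF$. ∎

**Step 2: Folding.** The next two lemmas are proved in Appendix B.

**Lemma 4.4.** *Write $\xi=(\xi^o,\xi^d)\in\mathbb R^{n-1}\times\mathbb R^{2n+1}$. There are $s_*,C_0>0$ and a smooth function $P:\mathbb R^{3n}\times[s_*,\infty)\to\mathbb R$ with these properties.*

*(a) $P(\xi,s)=0$ for $|\xi|\ge C_0s^3$. Moreover, $\|\nabla_\xi^2P\|\le\frac12$, and $\|\partial_s^j\nabla_\xi^iP\|\le C_0s^{6-3i}$ whenever $i+j\le2$.*

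*(b) For a positive-measure set of initial data at $s_*$, the solution of*
$$\xi''=-\xi-\nabla_\xi P(\xi,s)\tag{4.3}$$
*satisfies $|\xi|+|\xi'|\le C_0s^3$ and $|\xi^o|+|(\xi^o)'|\le C_0s^{-6}$ for all $s\ge s_*$.*

**Step 3: The regularizer.** Define the following functions of $\tau$:
$$s=\tau^{1/10},\qquad \rho=\dot s^{-1/2}=\sqrt{10}\,\tau^{9/20},\qquad \Omega^2=\rho^{-4}-\ddot\rho/\rho,\qquad L=2C_0s^3\rho.$$
Note that $\Omega^2\ge\rho^{-4}$, $\Omega^2\asymp\tau^{-9/5}$ and $L\asymp\tau^{3/4}$.

**Lemma 4.5.** *There are a regularizer $h_1$, a number $\tau_1$ and a function $\varphi$ such that, on the open set*
$$\mathcal C=\{(q,\tau):\ \tau>\tau_1,\ |q|<L,\ |q^o|<\tau^{-1/10}\},$$
*we have $\nabla F=O(\tau^{-26/25})$ and*
$$F(q,\tau)=\varphi(\tau)+\tfrac12\Omega^2|q|^2+\rho^{-2}P(q/\rho,s).$$

*Proof of Theorem 4.1.* Take $h_1$ from Lemma 4.5 and a solution $\xi$ from Lemma 4.4(b). Set $q(\tau)=\rho\,\xi(s)$ and $p=\dot q=\dot\rho\,\xi+\xi'/\rho$. Since $\dot s=\rho^{-2}$,
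$$\ddot q=\ddot\rho\,\xi+\rho^{-3}\xi''=-\Omega^2q-\rho^{-3}\nabla_\xi P(q/\rho,s).$$
The bounds of Lemma 4.4(b) become
$$|q|\le L/2,\qquad q^o=O(\tau^{-3/20}),\qquad p=O(\tau^{-3/20}),\qquad p^o=O(\tau^{-21/20}),$$
uniformly over these solutions. So there is $\tau_2$ such that $(q,\tau)\in\mathcal C$ and $|p|<r_1$ for all $\tau\ge\tau_2$. On $\mathcal C$, the equation above reads $\ddot q=-\nabla_qF$. By Lemma 4.3, adjoining any constant $R$ with $|R|<r_1$ gives a solution of (FoReL).

Let $K$ consist of the states of these solutions with $\tau\in[\tau_2,\tau_2+1]$. For each $\tau$, the map from initial data at $s_*$ to $(q,p)$ preserves volume. By Fubini's theorem, $K$ has positive measure.

Along a solution starting in $K$ we have $\tau=t+O(1)$. By (4.1), $|x_1-(a,0)|=O(t^{-26/25})$. By (4.2), $x_2$ converges to the interior strategy $(b_\beta/m+R_{\beta j})$, and its $\beta$-marginal is $b+O(t^{-21/20})$. The duality gap is at most a constant times the sum of these two errors. ∎

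*Remark.* The construction changes the explicit regularizer
$$h_0(x_1)=\tfrac12|v|^2-26\sum\nolimits_i(x^d_i)^{1/26}\tag{4.4}$$
only in the interior of the simplex, and by a uniformly small amount. On the essential face, $h_1=\frac12|x^o-a|^2$. So, on that face, both players use the Euclidean regularizer up to an affine term.

### 4.2. Zero-sum games with a unique equilibrium

Duplicating columns gives player 2 a continuum of optimal strategies. The next result shows that some such multiplicity is needed. It extends the volume argument of [12] to a moving frame.

**Theorem 4.6.** *Suppose that a two-player zero-sum game has a unique equilibrium $x^*$, which is not pure. For any regularizers, the initial scores from which $x(t)$ converges form a null set.*

*Proof.* Fix a bounded open set $U$ of initial scores, and let $X_i(t)=\int_0^t(x_i-x_i^*)$. Consider the linear map that sends a vector $\zeta$ with zero sum to its non-essential coordinates together with the differences of $A\zeta$ between essential rows.

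This map is injective. Indeed, if $\zeta$ is in its kernel, then $A\zeta$ is constant on essential rows, and the constant is $x_1^{*\top}A\zeta=0$. By strict complementarity, $x_2^*+\epsilon\zeta$ is then optimal for small $\epsilon$, so $\zeta=0$.

By Lemma 3.1, the image of $X_2(t)$ under this map is bounded. Hence $X_2(t)$ is bounded, and likewise $X_1(t)$. It follows that
$$\tilde y(t)=y(t)-t\,(Ax_2^*,-A^\top x_1^*)$$
stays in a compact set $W$ for all $y(0)\in U$ and $t\ge0$. The map $y(0)\mapsto\tilde y(t)$ preserves volume (Appendix A).

Some player $i$ has two essential actions $\alpha,\alpha'$. Put $f(y)=y_{i\alpha}-y_{i\alpha'}$, so that $f(\tilde y)=f(y)$. If $x(t)$ converges, its limit is $x^*$, and by Lemma C.2, $f(\tilde y(t))$ tends to a fixed number $f^*$. By Fatou's lemma, the convergent part of $U$ has volume at most $\operatorname{vol}(W\cap\{|f-f^*|\le\varepsilon\})$ for every $\varepsilon>0$. Let $\varepsilon\to0$. ∎

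### 4.3. Open sets of initial conditions

Our construction cuts phase space infinitely often and discards a thin slab at each cut. Volume preservation does not explain why cuts are needed, but the symplectic structure does.

**Theorem 4.7.** *Suppose that the payoffs of a two-player zero-sum game are not constant on its essential actions. Let $x^*$ be an equilibrium of maximal support. For any regularizers and any nonempty open set $U$ of initial scores,*
$$\inf_{t\ge0}\ \sup_{y(0)\in U}|x_1(t)-x_1^*|>0 .$$

*Proof.* There are essential rows $\alpha,\alpha'$ and essential columns $\beta,\beta'$ with
$$\Delta=A_{\alpha\beta}-A_{\alpha\beta'}-A_{\alpha'\beta}+A_{\alpha'\beta'}\ne0.$$
Otherwise the essential payoffs would be a row term plus a column term, and indifference at $x^*$ would make both terms constant. Put $f=y_{1\alpha}-y_{1\alpha'}$ and $g=y_{2\beta}-y_{2\beta'}$.

We may assume that $U$ is a ball with center $y^\circ$ and radius $r$. As in [2], write $y_2=y_2^\circ+A^\top\zeta$ with $\dot\zeta=-x_1$. Then $(y_1,\zeta)$ follows Hamilton's equations for
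$$\mathcal H(y_1,\zeta)=h_1^*(y_1)+h_2^*(y_2^\circ+A^\top\zeta).$$
The ball of radius $r'=r/\max(1,\|A\|)$ about $(y_1^\circ,0)$ corresponds to initial scores in $U$.

The functions $f$ and $g$ are affine in $(y_1,\zeta)$, and their Poisson bracket is $\Delta$. So $(f,g/\Delta)$ is a conjugate pair in some affine symplectic coordinate system. Let $\operatorname{osc}_t$ denote oscillation over the time-$t$ image of $U$. The image of the ball projects into a rectangle of area $S=\operatorname{osc}_tf\cdot\operatorname{osc}_tg/|\Delta|$ in the plane of this pair. An affine symplectic map puts this rectangle inside a disc of radius $\sqrt{S/2}$. Gromov's theorem (Appendix A) gives
$$\operatorname{osc}_tf\cdot\operatorname{osc}_tg\ge2|\Delta|\,r'^2 .$$
By Lemma 3.1, $\operatorname{osc}_tg$ is bounded. Hence $\operatorname{osc}_tf$ is bounded away from zero, and the claim follows from Lemma C.2. ∎

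For our example, this can be upgraded from uniform to pointwise convergence. The proof is in Appendix B.

**Corollary 4.8.** *For the game and regularizers constructed in Theorem 4.1, the set of initial scores from which $x(t)$ converges has positive measure and is nowhere dense.*

## 5. Conclusions

The dynamics on the essential face do not determine the fate of the trajectories that approach it. Strictly dominated actions carry finite total weight over all time, yet this suffices to remove the whole oscillation of the surviving actions on a set of positive measure. The regularizer-independent recurrence of [12] therefore does not extend to all games with boundary equilibria.

Our regularizer is built from the game, so the result is a limit on non-convergence theorems and not a method for computing equilibria. We do not know whether a separable regularizer can behave in the same way. We also do not know whether, under the hypotheses of Theorem 4.7, some regularizer makes an open set converge pointwise to equilibria of maximal support.

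## Appendix A. Liouville's formula and Gromov's theorem

**Liouville's formula.** The flow of a smooth divergence-free vector field preserves Lebesgue measure. The field of (FoReL) is divergence-free because $\dot y_i$ does not depend on $y_i$.

**Non-squeezing [7].** If a ball of radius $r$ in the standard symplectic space $\mathbb R^{2N}$ embeds symplectically in the cylinder $\{q_1^2+p_1^2\le R^2\}$, then $r\le R$.

Our vector fields are only Lipschitz. Mollifying $h_1^*$ and $h_2^*$ gives smooth fields of the same form. Their flows and inverse flows converge locally uniformly at each fixed time. Both volume preservation and the oscillation inequality in the proof of Theorem 4.7 pass to this limit.

## Appendix B. Technical proofs

### Proof of Lemma 4.4

Call $(\xi_i,\xi_i')$ the $i$-th *plane*. If $P=0$, the flow of (4.3) over a *period* of length $2\pi$ is the identity. We build $P$ from *gates*. Each gate lasts a whole number of periods and vanishes near the ends of each period, so gates concatenate smoothly. Fix a smooth function $\chi$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $\sigma>0$ be a scale.

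**Linear gates.** For a unit vector $e$, consider
$$P=\tfrac12\gamma(s)\langle e,\xi\rangle^2\,\chi\big(\xi/(\Lambda\sigma)\big).$$
Its Hessian is at most $C|\gamma|$ in norm, with $C$ independent of $\Lambda\sigma$. Where $\chi=1$, the $e$-component of $\xi$ solves $\zeta''=-(1+\gamma)\zeta$, and the other components move freely. By Lemma C.1, we can apply any fixed matrix of $SL_2(\mathbb R)$ to the $e$-plane while keeping $C|\gamma|\le\frac12$.

We need only finitely many such gates:

- the squeezes $\operatorname{diag}(2,\frac12)^{\pm1}$ of a plane;
- the quarter turns of a plane;
- the exchange of planes $i$ and $j$, obtained by applying $-I$ along $e=(e_i-e_j)/\sqrt2$.

Choose $\Lambda$ so large that states with all coordinates at most $3\sigma$ in absolute value stay in $|\xi|<\Lambda\sigma$ during these gates. The gates then act exactly on all such states.

**Conditional shifts.** Let $X,Y$ be coordinates in different planes, let $|c|\le1$, and let $0<\nu\le1$. We construct a gate of $O(\nu^{-3})$ periods that performs
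$$Y\mapsto Y+c\sigma\operatorname{sgn}X\tag{B.1}$$
and fixes all other coordinates. It is exact on states that have $|X|\ge\nu\sigma$ and all coordinates at most $2\sigma$ in absolute value.

Using quarter turns, assume that $X=\xi_i$ and $Y=\xi_j'$. Let $\psi$ be smooth and equal to $\operatorname{sgn}$ outside $(-\frac12,\frac12)$. Let $\phi\ge0$ be a nonzero even bump function supported in $[-1,1]$, and set $\phi_\nu(s)=\phi(8(s-\pi)/\nu)$. On the period $[0,2\pi]$, use
$$P=-\theta\sigma\,\phi_\nu(s)\,\psi\big(\xi_i/(\nu\sigma)\big)\,\xi_j\,\chi\big(\xi/(\Lambda\sigma)\big).$$

On the support of $\phi_\nu$, the free motion $\xi_i(s)=X\cos s+\xi_i'(0)\sin s$ has the sign of $-X$. Its absolute value is at least $\frac34\nu\sigma-\frac14\nu\sigma=\frac12\nu\sigma$. So $\psi'=0$ along it, and the only force is $-\theta\sigma\phi_\nu(s)\operatorname{sgn}X$, acting on $\xi_j$.

By variation of constants and the symmetry of $\phi_\nu$ about $\pi$, one period leaves $\xi_j$ unchanged. It adds $\theta\sigma I_\nu\operatorname{sgn}X$ to $\xi_j'$, where $I_\nu=\int\phi_\nu|\cos s|\,ds\asymp\nu$. Repeating this for $N=\lceil C_1\nu^{-3}\rceil$ periods with $\theta=c/(NI_\nu)$ gives (B.1).

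The total impulse is at most $2\sigma$. So $\chi=1$ along the motion if $\Lambda$ is large, independently of $\nu$. For derivatives of total order at most two,
$$\|\partial_s^{l}\nabla_\xi^{k}P\|\le C|\theta|\,\nu^{-k-l}\sigma^{2-k},\qquad |\theta|=O(\nu^2/C_1).$$
Take $C_1$ large. Then all gates, linear or not, satisfy
$$\|\nabla_\xi^2P\|\le\tfrac12,\qquad\|\partial_s^{l}\nabla_\xi^{k}P\|\le C\sigma^{2-k}\quad(k+l\le2),\tag{B.2}$$
with $C$ independent of $\sigma$ and $\nu$.

**Folds.** Suppose that $X$ and $Y$ both range over $[-\sigma,\sigma]$. Apply $Y\mapsto Y+\sigma\operatorname{sgn}X$, and then $X\mapsto X-\frac\sigma2\operatorname{sgn}Y$. Up to null sets, this *fold* is a volume-preserving bijection
$$[-\sigma,\sigma]^2\to[-\sigma/2,\sigma/2]\times[-2\sigma,2\sigma].$$
Two conditional shifts perform it exactly, except on a fraction at most $2\nu$ of the square.

**The schedule.** Choose one plane of $\xi^d$ as the *buffer*, and call its other $2n$ planes *reservoirs*. The buffer and the $n-1$ planes of $\xi^o$ are the *small* planes. Put
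$$\ell_k=4^{-k},\qquad\sigma_k=2^k,\qquad\nu_k=k^{-2},\qquad s_k=2\pi\lceil2^{k/3}\rceil .$$
Let $\mathcal B_k$ be the box with factor $[-\ell_k,\ell_k]^2$ in each small plane and $[-\sigma_k,\sigma_k]^2$ in each reservoir. Its volume is $2^{6n}$ for every $k$.

Stage $k$ starts at time $s_k$ and uses $\sigma=\sigma_k$ and $\nu=\nu_k$. Suppose that a small plane currently holds $[-\ell,\ell]^2$, with $\ell\in\{\ell_k,\ell_k/2\}$. We halve it as follows, using a reservoir not yet used in this stage.

1. Exchange the plane with the buffer, unless it is the buffer.
2. Apply $\log_2(\sigma_k/\ell)=O(k)$ squeezes, so that one buffer coordinate ranges over $[-\sigma_k,\sigma_k]$.
3. Fold this coordinate into one coordinate of the reservoir, and undo the squeezes.
4. Repeat steps 2 and 3 with the other buffer coordinate and the other reservoir coordinate.
5. Undo the exchange.

The small plane now holds $[-\ell/2,\ell/2]^2$, and the reservoir holds $[-2\sigma_k,2\sigma_k]^2$. We do this twice for each small plane, which uses each reservoir once. With ideal folds, the stage is a volume-preserving bijection $\mathcal B_k\to\mathcal B_{k+1}$ up to null sets. Between gates, all coordinates are at most $2\sigma_k$ in absolute value.

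The stage takes $O(k+\nu_k^{-3})=O(k^6)$ periods. It therefore ends before $s_{k+1}$ for all $k\ge k_0$, if $k_0$ is large. We set $P=0$ for the remaining periods and put $s_*=s_{k_0}$. On $[s_k,s_{k+1}]$ we have $\sigma_k\asymp s^3$ and $\ell_k\asymp s^{-6}$. Hence (a) follows from (B.2) and the cutoffs.

Each stage has $4n$ folds, and the ideal maps preserve volume. So the fraction of $\mathcal B_{k_0}$ whose ideal orbit ever meets an exceptional set is at most $8n\sum_{k\ge k_0}k^{-2}$. This is below $\frac12$ for large $k_0$.

All other points follow their ideal orbits exactly, and satisfy $|\xi|+|\xi'|=O(\sigma_k)$ during stage $k$. Their $\xi^o$-planes rotate freely except during exchanges. An exchange is a fixed linear evolution of two planes whose coordinates start at most $\ell_k$ in absolute value. Thus $|\xi^o|+|(\xi^o)'|=O(\ell_k)$ throughout stage $k$, which proves (b). ∎

### Proof of Lemma 4.5

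Set $\delta=1/25$. We extend the desired potential to a convex function, glue it into the conjugate of (4.4), and conjugate back. All estimates are for $\tau\ge\tau_0$, where $\tau_0$ is large. The implied constants do not depend on $\tau_0$.

**Extending the potential.** Let $\Psi$ be a smooth, convex, radial function on $\mathbb R^{3n}$ that equals $\frac12|\zeta|^2$ for $|\zeta|\le1$ and is affine in $|\zeta|$ for $|\zeta|\ge2$. With $\mu=\tau^{-41/20}\le\Omega^2$, define $V=V_1+V_2$ by
$$V_1=\tfrac12\mu|q|^2+(\Omega^2-\mu)L^2\Psi(q/L),\qquad V_2=\rho^{-2}P(q/\rho,s).$$
For $|q|\le L$ we have $V_1=\frac12\Omega^2|q|^2$. For $|q|\ge L/2$ we have $V_2=0$.

Restrict to $|q|\le\tau$. The functions $\nabla\Psi(\zeta)$ and $\nabla^2\Psi(\zeta)\zeta$ are bounded, and both $\mu\tau$ and $\Omega^2L$ are $O(\tau^{-21/20})$. Therefore
$$\partial_\tau^jV_1=O(\tau^{-1/20-j})\quad(j\le2),\qquad\partial_\tau^j\nabla_qV_1=O(\tau^{-21/20-j})\quad(j\le1).$$
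Lemma 4.4(a) and $\dot s\asymp\tau^{-9/10}$ give
$$\partial_\tau^jV_2=O(\tau^{-3/10-9j/10})\quad(j\le2),\qquad\partial_\tau^j\nabla_qV_2=O(\tau^{-21/20-9j/10})\quad(j\le1).$$
In particular, $V=O(\tau^{-1/20})$, $\nabla V=O(\tau^{-21/20})$, $V_{\tau\tau}=O(\tau^{-41/20})$, and the full Hessian of $V$ is bounded. Its other blocks satisfy:

| Region | $V_{qq}$ | $V_{q\tau}$ | $V_{\tau q}V_{qq}^{-1}V_{q\tau}$ |
|---|---|---|---|
| $\lvert q\rvert\le L$ | $\succeq\frac12\rho^{-4}I$ | $O(\tau^{-39/20})$ | $O(\tau^{-42/20})$ |
| $L\le\lvert q\rvert\le\tau$ | $\succeq\mu I$ | $O(\tau^{-41/20})$ | $O(\tau^{-41/20})$ |

Hence
$$V_{qq}\succ0,\qquad V_{\tau\tau}-V_{\tau q}V_{qq}^{-1}V_{q\tau}\ge-C\tau^{-2-1/20}.\tag{B.3}$$

**The base regularizer.** The function $h_0$ in (4.4) is a regularizer. Let $F_0$ be its conjugate in the coordinates $(z,w)$. If $z$ is small and every $w_i$ is very negative, the maximizer is the interior point $v=z$, $x_i^d=(-w_i)^{-1-\delta}$. There,
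$$F_0=\tfrac12|z|^2+\delta^{-1}\sum\nolimits_i(-w_i)^{-\delta}=\tau^{-\delta}\big[c_0+g(\tau^{\delta/2}q^o,\ q^d/\tau)\big],$$
where $c_0=m\bar\kappa^{-\delta}/\delta$ and
$$g(\zeta^o,\zeta^d)=\tfrac m2|B\zeta^o|^2+\delta^{-1}\sum\nolimits_i\big[(\bar\kappa-\sqrt n\,\zeta^d_i)^{-\delta}-\bar\kappa^{-\delta}\big].$$
On $H_n\times H_m$, the function $g$ has a nondegenerate minimum $g(0)=0$.

Choose $0<r_0\le\frac12$ with $\sqrt n\,r_0\le\bar\kappa/2$. Then choose $0<\varepsilon\le c_0/10$ such that $g\ge4\varepsilon$ on the sphere of radius $r_0$. Define
$$D=\{(q,\tau):\ \tau\ge\tau_0,\ |(\tau^{\delta/2}q^o,\ q^d/\tau)|\le r_0\}.$$
For large $\tau_0$, the formula for $F_0$ holds near $D$. On $D$ we have $|q|\le\tau$, the Hessian of $F_0$ is positive definite and bounded, $\nabla F_0=O(\tau^{-\delta/2})$, and $\partial_\tau F_0=O(\tau^{-1-\delta})$.

**Gluing.** Put
$$\varphi(\tau)=\tau^{-\delta}\big[c_0+2\varepsilon-4\varepsilon(\tau_0/\tau)^\delta\big],\qquad F_1=\varphi+V,\qquad\eta=\varepsilon\tau^{-\delta}.$$
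We have $\varphi''\ge\delta(c_0-9\varepsilon)\tau^{-2-\delta}$. Since $\delta<1/20$, (B.3) and the Schur complement criterion show that $F_1$ has a positive definite Hessian on $D$. This Hessian is bounded, and $\nabla F_1=O(\tau^{-1-\delta})$.

Take $\tau_0$ so large that $|V|\le\eta/4$ on $D$, and set
$$Z=\frac{F_0-F_1}{\eta}=\frac g\varepsilon-2+4\Big(\frac{\tau_0}\tau\Big)^\delta-\frac V\eta .$$
On $\partial D$, either $g\ge4\varepsilon$ or $\tau=\tau_0$, so $Z\ge7/4$. On $\mathcal C$, the arguments of $g$ tend to $0$ uniformly as $\tau\to\infty$. So, for large $\tau_1$, we have $\mathcal C\subset D$ and $Z<-1$ on $\mathcal C$.

Let $\omega$ be smooth, even and convex, with $\omega(Z)=|Z|$ for $|Z|\ge1$. Then $|\omega'|\le1$ and $0\le\omega-Z\omega'\le\omega(0)$. Define
$$F=\tfrac12(F_0+F_1)+\tfrac12\eta\,\omega(Z)\quad\text{on }D,\qquad F=F_0\quad\text{off }D .$$
Then $F=F_0$ near $\partial D$, and $F=F_1$ on $\mathcal C$. This gives the formula and the gradient bound in the lemma. Since $Z\ge-9/4$ on $D$, we also have $0\le F-F_0\le C\tau_0^{-\delta}$ everywhere.

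Put $\lambda=\frac12(1+\omega'(Z))\in[0,1]$ and $N=\nabla F_0-\nabla F_1-Z\nabla\eta$. On $D$,
$$\nabla F=\lambda\nabla F_0+(1-\lambda)\nabla F_1+\tfrac12(\omega-Z\omega')\nabla\eta,\tag{B.4}$$
$$\nabla^2F=\lambda\nabla^2F_0+(1-\lambda)\nabla^2F_1+\tfrac12(\omega-Z\omega')\nabla^2\eta+\frac{\omega''}{2\eta}NN^\top .$$
Since $\eta$ is convex, $\nabla^2F$ is positive definite on $D$. It is also bounded: wherever $\omega''\ne0$ we have $|Z|\le1$, and so $|N|^2=O(\tau^{-\delta})=O(\eta)$. Thus $F$ is convex on the whole space and has a Lipschitz gradient.

**Conjugating back.** Let $h_1$ be the conjugate of $F$, so that $F$ is the conjugate of $h_1$. Because $F-F_0$ is bounded, $h_1$ is finite exactly on the simplex, where $|h_1-h_0|\le C\tau_0^{-\delta}$. A closed convex function that is finite on a simplex is continuous there [14, Theorem 10.2]. The conjugate of a convex function with Lipschitz gradient is strongly convex [15, Proposition 12.60]. It remains to check smoothness on each face.

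Let $x_1$ be interior, and let $(z,w)$ be a subgradient of $h_1$ at $x_1$. If $(z,w)\in D$, then $F$ is smooth with positive definite Hessian nearby. Otherwise $F=F_0$ nearby, and the same holds because $h_0$ is smooth with positive definite Hessian near $x_1$. In both cases, the inverse function theorem shows that $h_1$ is smooth near $x_1$.

Finally, we show that $h_1=h_0$ on the boundary. Suppose that $x_{1\alpha}=0$. Take any score vector $y_1$ and put $y_1'=y_1-Te_\alpha$. For large $T$, this point lies outside $D$, because on $D$ the vector $z$ is bounded and the $w_i$ are within a factor $3$ of each other. Since $h_0^*$ is nondecreasing in each score,
$$h_1(x_1)\ge\langle y_1',x_1\rangle-h_0^*(y_1')\ge\langle y_1,x_1\rangle-h_0^*(y_1).$$
Taking the supremum over $y_1$ gives $h_1(x_1)\ge h_0(x_1)$. The reverse inequality follows from $F\ge F_0$. So $h_1$ is smooth on the relative interior of every proper face as well. ∎

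### Proof of Corollary 4.8

Positive measure is Theorem 4.1. Fix a bounded open set $U$ of initial scores, and let $M(t)=\sum_ix_i^d(t)$. We first show that
$$M(t)=O(t^{-1-\delta})\quad\text{uniformly on }U.\tag{B.5}$$

The mean of the $w_i$ falls at rate $\bar\kappa$ whatever player 2 does, so $\tau=t+O(1)$. If $y_1(t)$ lies in $D$, then $M=-\partial_\tau F/\bar\kappa$, and (B.4) gives the bound. Otherwise $x_1$ maximizes $\langle y_1,\cdot\rangle-h_0$. Moving weight from $d_i$ to an original row $\alpha$ cannot increase this objective. So, whenever $x_i^d>0$,
$$(x_i^d)^{-25/26}\ge y^o_\alpha-y^d_i-C .$$
By strict dominance, the right side grows at least linearly in $t$. This proves (B.5).

Now suppose that $y(0)\in U$ and $x(t)\to\hat x$. Then $\hat x$ is an equilibrium, so $\hat x_1=(a,0)$. We can write
$$E_{\hat x}=\sum\nolimits_i\big[h_i(\hat x_i)-h_i(x_i)+\langle y_i,x_i-\hat x_i\rangle\big].$$
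This tends to $0$. Indeed, the $h_i$ are continuous, essential score differences are bounded by Lemma 3.1, and the dominated rows contribute $O(tM(t))$.

By (3.1), $\dot E_{\hat x}\ge-(\kappa+1)M$. Integrating from $t$ to $\infty$ gives $E_{\hat x}=O(t^{-\delta})$. Hence
$$|x_1(t)-(a,0)|\le C_U\,t^{-\delta/2}\qquad(t\ge1)$$
for every convergent trajectory that starts in $U$. By continuity of the flow, the same bound holds on the closure of the set of these initial scores. By Theorem 4.7, that closure has empty interior. Since $U$ was arbitrary, the proof is complete. ∎
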